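\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\begin{center}
  \Large
  {\bf Sequential Maximum Likelihood Sampling Is Asymptotically
  Exact for Tables of Any Size with One-Way Margins and
  Bounded Interactions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
Mano proposed to draw a contingency table with given sufficient
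statistics one count at a time, refitting the MLE (maximum likelihood
estimator) after each count. The output is biased in general. We bound
its error for log-affine models that fix the one-way margins of a
$K$-way table and whose positive weights vary by a factor of at most
$\kappa\ge2$ once main effects are removed. For all numbers of levels
and all margins with total $n$, however sparse, the total variation
distance from the conditional distribution is at most
$\kappa^{C}\log n/\sqrt n$, where $C$ depends only on $K$. The rate in
$n$ is attained, and the error can tend to one when $\kappa$ grows as a
power of $n$. For the same models with $K$ and $\kappa$ fixed, one fit
determines the normalization constant within a bounded factor, and a
corrected algorithm gives exact samples with $O(n)$ fits on average.

\normalsize

\section{Introduction}\label{sect:intr}

Consider a table with $K\ge2$ factors, of which the $i$-th has $m_i$
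levels. Its cells are $j=(j_1,\ldots,j_K)\in[m_1]\times\cdots\times[m_K]$,
where $[m]:=\{1,\ldots,m\}$. Let $A$ be the configuration matrix that
sends a table $u$ to its one-way margins $b=(b_{il})$, where
$b_{il}=\sum_{j:j_i=l}u_j$, and let $a_j$ be the column of $A$ for the
cell $j$. The total number of counts is denoted by $n$. For positive
weights $x=(x_j)$, the log-affine model consists of the expected counts
of the form $\mu_j=x_j\prod_it_{ij_i}$. Its conditional distribution
given $b$ is
\begin{equation}\label{cond}
  \pi_b(u)=\frac{1}{Z_A(b;x)}\frac{x^u}{u!},\quad Au=b,\qquad
  Z_A(b;x):=\sum_{v:Av=b}\frac{x^v}{v!},
\end{equation}
where $x^u:=\prod_jx_j^{u_j}$ and $u!:=\prod_ju_j!$. The normalization
constant $Z_A$ is the $A$-hypergeometric polynomial. Multiplying $x$ by
main effects does not change \eqref{cond}, so we measure the weights as
follows.

\begin{definition}\label{defi:kappa}
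  Let $\kappa\ge2$. The weights $x$ have {\it interactions bounded by}
  $\kappa$ if there are $t_{il}>0$ such that
  $1\le x_j\prod_it_{ij_i}\le\kappa$ for every cell $j$.
\end{definition}

\begin{example}[Two-way tables of the non-independence model]
  For $K=2$, the distribution \eqref{cond} gives the power of Fisher's
  exact test and the conditional likelihood of the odds ratios. If no
  odds ratio exceeds $\omega$, we may take $\kappa=\max\{2,\omega^2\}$.
  If every marginal count is one, the table is a random permutation
  matrix and $Z_A(b;x)$ is the permanent of $x$.
\end{example}

The direct sampling algorithm \cite{Man17,MT21} draws from \eqref{cond}
by removing one count at a time from the margins. When the remaining
margins are $\beta$, it picks the cell $j$ with probability proportional
to
\begin{equation}\label{umvue}
  \tilde\mu_j(\beta):=x_j\frac{Z_A(\beta-a_j;x)}{Z_A(\beta;x)},
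\end{equation}
which is the uniformly minimum variance unbiased estimator (UMVUE) of
$\mu_j$. Already for $K=2$, evaluating \eqref{umvue} through connection
matrices takes time exponential in the size of the table.
Mano~\cite{Man25} therefore replaced the UMVUE with the MLE
$\hat\mu(\beta)$, and found the resulting approximate algorithm accurate
in experiments on small tables. He also pointed out that large sample
theory does not justify it: whatever $n$ is, the last steps use the MLE
of a handful of counts. There is a second difficulty. Exact methods are
needed most for large sparse tables, where the number of parameters is
comparable with $n$, and there large sample theory does not apply even
to the first step.

In this paper, we show that the approximate algorithm is nevertheless
asymptotically exact, uniformly in the size of the table and in the
margins. If the interactions are bounded by $\kappa$, the law $\rho_b$
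of its output satisfies
\[
  \|\rho_b-\pi_b\|_{\rm TV}\le\kappa^{C}\,\frac{\log n}{\sqrt n},
\]
where $C$ depends only on $K$. The bound concerns the whole table, so it
applies to the $p$-value and the power of every test. We also prove,
under the same assumption, that the UMVUE and the MLE agree in every
cell up to a relative error $\kappa^C/n$, and that the MLE determines
$Z_A(b;x)$ within a factor depending only on $K$ and $\kappa$. For fixed
$K$ and $\kappa$, this leads to an exact algorithm that computes $O(n)$
MLEs on average, the same order as the approximate one.

We now place these results among earlier ones. For permanents, rescaling
the remaining matrix at every step was proposed by Beichl and
Sullivan~\cite{BS99} as a method of importance sampling. Alimohammadi et
al.~\cite{ADRS23} proved that polynomially many importance samples
suffice on dense bipartite graphs when the proposal is built from a
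doubly stochastic scaling. Other sequential proposals can be
exponentially poor \cite{BSSV12}. Sequential algorithms that are
asymptotically correct without reweighting are known for the uniform
distribution on sparse graphs with given degrees \cite{SW99,BKS10}.
Their analysis averages over the orders in which the edges can appear,
and so does ours. We know of no earlier bound on
$\|\rho_b-\pi_b\|_{\rm TV}$ that is uniform in the size of the table,
even for $K=2$.

Concerning the normalization constant, Barvinok and
Samorodnitsky~\cite{BS11} showed that scaling approximates the partition
function of perfect matchings in a complete $K$-partite hypergraph
within a factor $n^{O(1)}$, when $K$ and $\kappa$ are fixed. We reduce
this factor to a constant. For $K=2$ and fixed $\kappa$, the
determinantal approximation of McCullagh~\cite{McC14} is more precise,
and we claim no novelty for that case of our estimates of $Z_A$ and of
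the UMVUE. The relation of the case $K=2$ to entropic optimal transport
is studied in \cite{HLP24,DLP26}.

For $K=2$, Markov chains give polynomial time algorithms for arbitrary
weights \cite{JSV04,CGVY26}, including a perfect sampler of matchings
\cite{GLMP24}. Sequential rejection based on upper bounds for the
permanent gives exact samples in dense cases \cite{Hub06,HL08}, with a
number of trials bounded by a power of $n$. Our exact algorithm follows
that scheme, and its expected number of trials stays bounded for fixed
$K$ and $\kappa$. For three-way tables some restriction on the weights
is unavoidable. Our bound tends to zero as long as $\kappa$ is below a
small power of $n$, and sampling is NP-hard when $\kappa$ is a large
power of $n$.

The paper is organized as follows. Section~\ref{sect:algo} states the
algorithm and the theorems, proves them, and gives the exact algorithm.
Section~\ref{sect:exam} shows by examples that the rate in $n$ is
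optimal and that $\kappa$ must be restricted. Section~\ref{sect:disc}
discusses what remains open.

\section{Algorithm}\label{sect:algo}

For margins $\beta$, the MLE $\hat\mu(\beta)$ vanishes on the cells that
contain a level with marginal count zero. On the other cells it is the
unique positive array of the form $x_j\prod_it_{ij_i}$ with
$A\hat\mu=\beta$ \cite[Section~4.2]{Lau96}. We study the following
algorithm.

\begin{algorithm}[\cite{Man25}]\label{algo:1}~
  \begin{itemize}
  \item[] Input: Positive weights $x$ and one-way margins $b$ with
    total $n$.
  \item[] Output: A table $u$ with $Au=b$, whose law we denote by
    $\rho_b$.
  \end{itemize}
  \begin{itemize}
  \item[] Step 1: Set $\beta=b$ and $u=0$.

    {\bf For} $k=n,n-1,\ldots,1$ {\bf do}
  \item[] ~~ Step 2: Pick a cell $j$ with probability
    $\hat\mu_j(\beta)/k$.
  \item[] ~~ Step 3: Set $\beta\leftarrow\beta-a_j$ and
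    $u_j\leftarrow u_j+1$.

    {\bf End for}
  \item[] Step 4: Output $u$.
  \end{itemize}
\end{algorithm}

\begin{theorem}\label{theo:main}
  For each $K\ge2$ there is a constant $C$ with the following property.
  For all numbers of levels, all weights with interactions bounded by
  $\kappa$, and all one-way margins $b$ with total $n\ge1$,
  \[
    \|\rho_b-\pi_b\|_{\rm TV}:=\frac12\sum_u|\rho_b(u)-\pi_b(u)|
    \le\kappa^{C}\frac{\log n}{\sqrt n}.
  \]
  If $n\ge\kappa^C$, the same bound holds for
  $\|\rho_b/\pi_b-1\|_{L^2(\pi_b)}$.
\end{theorem}

The proof rests on two estimates, which involve the explicit quantity
\begin{equation}\label{Zhat}
  \hat Z_A(b;x):=\Big(\frac{n!}{n^n}\Big)^{K-1}
  \prod_{i,l}\frac{b_{il}^{\,b_{il}}}{b_{il}!}
  \prod_{j:\hat\mu_j(b)>0}\Big(\frac{x_j}{\hat\mu_j(b)}\Big)^{\hat\mu_j(b)},
  \qquad 0^0:=1.
\end{equation}

\begin{theorem}\label{theo:ratio}
  Under the assumptions of Theorem~\ref{theo:main}, with $C$ depending
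  only on $K$,
  \begin{itemize}
  \item[\rm(i)] $|\log Z_A(b;x)-\log\hat Z_A(b;x)|\le\kappa^C$;
  \item[\rm(ii)] $|\tilde\mu_j(b)-\hat\mu_j(b)|\le\kappa^C\hat\mu_j(b)/n$
    for every cell $j$.
  \end{itemize}
\end{theorem}

By (ii), the step made with $k$ counts left has error of order $1/k$.
These errors are not summable, and the last ones are not small, so
Theorem~\ref{theo:main} does not follow by adding them up. It holds
because the output does not reveal which counts were drawn last.

Throughout, $O_*(y)$ denotes a quantity of absolute value at most
$\kappa^Cy$, where $C$ depends only on $K$ and may change from line to
line. Since $\kappa\ge2$, this notation absorbs constants, and it is
unchanged if $\kappa$ is replaced with a fixed power of itself.

\subsection{Tables and matchings}

We first reduce the theorems to the sparsest case, in which every
marginal count is one.

\begin{definition}
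  An {\it instance} $S$ of size $k$ consists of disjoint sets
  $V_1,\ldots,V_K$ of $k$ {\it vertices} each, and a weight
  $x(e)\in[1,\kappa]$ for every {\it edge}
  $e\in V_1\times\cdots\times V_K$. A {\it matching} is a set of edges
  with no vertex in common, and it is {\it perfect} if it has $k$ edges.
  The instance $S-e$ is obtained by deleting the vertices of $e$.
\end{definition}

Let $Z(S)$ be the sum of $x(\sigma):=\prod_{e\in\sigma}x(e)$ over the
perfect matchings $\sigma$, with $Z(\emptyset)=1$. Put
$\pi_S(\sigma)=x(\sigma)/Z(S)$, and write $\E_S$ for the expectation
under $\pi_S$. For a function $\varphi$ on the edges, write
$\varphi[\sigma]:=\sum_{e\in\sigma}\varphi(e)$. The UMVUE of the
instance is
\[
  M_S(e):=\pi_S(e\in\sigma)=x(e)Z(S-e)/Z(S).
\]
Its MLE $P_S(e)$ is the unique array that equals $x(e)$ times a product
of positive vertex factors and sums to one over the edges through each
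vertex. Let $\rho_S$ be the law of the perfect matching obtained by
picking $e$ with probability $P_S(e)/k$ and continuing with $S-e$.

The statements of the theorems are invariant under main effects, so we
may assume $1\le x_j\le\kappa$. Given $b$, replace the level $l$ of the
factor $i$ with $b_{il}$ vertices, and give each edge the weight of the
cell in which it lies. This defines an instance $S$ of size $n$. A table
$u$ is the image of $b!/u!$ perfect matchings, where
$b!:=\prod_{i,l}b_{il}!$. Hence $\pi_b$ is the image of $\pi_S$, and
$Z(S)=b!\,Z_A(b;x)$. By symmetry and by uniqueness of the MLE, an edge
$e$ in the cell $j$ satisfies
\begin{equation}\label{lift}
  M_S(e)=\frac{\tilde\mu_j(b)}{\prod_ib_{ij_i}},\qquad
  P_S(e)=\frac{\hat\mu_j(b)}{\prod_ib_{ij_i}}.
\end{equation}
In particular, $\rho_b$ is the image of $\rho_S$. Taking images
increases neither of the distances in Theorem~\ref{theo:main}, so it is
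enough to treat instances.

If two edges $e,e'$ differ in one coordinate, then $S-e$ and $S-e'$
differ, after renaming, only in the weights of the edges through one
vertex. Thus $Z(S-e)\le\kappa Z(S-e')$. It follows that any two values
of $M_S$ differ by a factor of at most $\kappa^{K+1}$. Their average is
$k^{1-K}$, so
\begin{equation}\label{crude}
  \kappa^{-K-1}\le k^{K-1}M_S(e)\le\kappa^{K+1}.
\end{equation}

\subsection{The MLE}

A function on the edges is {\it additive} if it is a sum of $K$
functions of one coordinate each. Let $\alpha_i$ be a positive
probability vector on $V_i$. We write $\alpha$ for the product of the
$\alpha_i$, and $\alpha_{-i}$ for the product with the $i$-th factor
omitted. By existence and uniqueness of the MLE, there is a unique
additive $h$ such that $q:=x\exp(h)$ satisfies
\begin{equation}\label{scal}
  \int q\,d\alpha_{-i}=1\quad\text{at every vertex of }V_i,\quad i\in[K].
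\end{equation}
It is smooth in $x$ and $\alpha$ by the implicit function theorem. If
the $\alpha_i$ are uniform, then $q=k^{K-1}P_S$. The following lemma is
a quantitative form of known stability properties of \eqref{scal}; see
\cite{BS11,CL20}.

\begin{lemma}\label{lemm:stab}
  Suppose that $\max x/\min x\le\kappa$.
  \begin{itemize}
  \item[\rm(i)] We have $\kappa^{-K}\le q\le\kappa^K$.
  \item[\rm(ii)] Let $x_t=x\exp(t\varphi)$ and
    $\alpha_{i,t}=\alpha_i+t\gamma_i$, for $t$ in an interval on which
    $\max x_t/\min x_t\le\kappa$ and the $\alpha_{i,t}$ are positive
    probability vectors. Put $s=\|\varphi\|_\infty+\max_i\|\gamma_i\|_1$.
    Then the derivatives in $t$ satisfy $\|\dot h_t\|_\infty=O_*(s)$ and
    $\|\ddot h_t\|_\infty=O_*(s^2)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Comparing \eqref{scal} at two vertices of $V_i$ shows that the $i$-th
  summand of $h$ has oscillation at most $\log\kappa$. On the edges
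  through a given vertex, $q$ therefore varies by a factor of at most
  $\kappa^K$, and it has mean one there. This proves (i).

  We claim that an additive $g$ with $|\int qg\,d\alpha_{-i}|\le\epsilon$
  at every vertex satisfies $\|g\|_\infty=O_*(\epsilon)$. Write
  $g=c+\sum_ig_i$ with $\int g_i\,d\alpha_i=0$. The summands are
  orthogonal in $L^2(\alpha)$, and so
  \[
    \kappa^{-K}\|g\|_2^2\le\int qg^2\,d\alpha
    \le\epsilon\Big(|c|+\sum_i\|g_i\|_2\Big)
    \le\epsilon\sqrt{K+1}\,\|g\|_2.
  \]
  Hence $|c|$ and all $\|g_i\|_2$ are $O_*(\epsilon)$. The claim follows
  from (i) and the pointwise identity
  $g_i=\int qg\,d\alpha_{-i}-c-\sum_{l\ne i}\int qg_l\,d\alpha_{-i}$.

  Differentiating \eqref{scal} once and twice gives
  \begin{align*}
    \int q\dot h\,d\alpha_{-i}
    &=-\int q\varphi\,d\alpha_{-i}-\int q\,d\dot\alpha_{-i},\\
    \int q\ddot h\,d\alpha_{-i}
    &=-\int q(\varphi+\dot h)^2d\alpha_{-i}
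      -2\int q(\varphi+\dot h)\,d\dot\alpha_{-i}
      -\int q\,d\ddot\alpha_{-i}.
  \end{align*}
  Here $\|\dot\alpha_{-i}\|_1\le Ks$ and
  $\|\ddot\alpha_{-i}\|_1\le K^2s^2$. Applying the claim to $\dot h$ and
  then to $\ddot h$ proves (ii).
\end{proof}

\subsection{The $A$-hypergeometric polynomial and the MLE}

For an instance $S$ of size $k$, take $\alpha$ uniform and put
\[
  \Lambda(S):=-\int h\,d\alpha,\qquad
  \hat Z(S):=(k!)^{K-1}\exp\{k\Lambda(S)\},\qquad \hat Z(\emptyset):=1.
\]
The probability measure $p:=q\alpha=P_S/k$ has the same one-way margins
as $\alpha$, so $\Lambda(S)=\int\log(x/q)\,dp$. With \eqref{lift}, this
gives $\hat Z(S)=b!\,\hat Z_A(b;x)$ for the instance built from $b$.
Define
\begin{equation}\label{w}
  w_S(e):=\frac{x(e)\hat Z(S-e)}{P_S(e)\hat Z(S)}.
\end{equation}
The next lemma says that $w_S$ deviates from one by order $1/k$, but
that this deviation cancels on average.

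\begin{lemma}\label{lemm:w}
  We have $\log w_S(e)=O_*(1/k)$ for every edge $e$, and
  \[
    \log\int w_S\,dp=O_*(1/k^2).
  \]
\end{lemma}

\begin{proof}
  If $k=1$, then $w_S=1$. Let $k\ge2$, fix $e=(v_1,\ldots,v_K)$, and put
  $\alpha_{i,t}=\alpha_i+t(\alpha_i-\delta_{v_i})$ for
  $0\le t<1/(k-1)$, where $\delta_v$ is the point mass at $v$. Write
  $\alpha_t$ for their product. At the right end of the interval,
  $\alpha_{i,t}$ becomes uniform on $V_i\setminus\{v_i\}$. By
  Lemma~\ref{lemm:stab}, $h_t$ converges there, and its limit solves
  \eqref{scal} for $S-e$. Consequently $\Lambda_t:=-\int h_t\,d\alpha_t$
  runs from $\Lambda(S)$ to $\Lambda(S-e)$. We also obtain, for later
  use,
  \begin{equation}\label{Pstep}
    \log\frac{P_{S-e}(f)}{P_S(f)}=O_*(1/k)
    \quad\text{for every edge $f$ of $S-e$}.
  \end{equation}

  For every additive $g$, equation \eqref{scal} gives
  \begin{equation}\label{weak}
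    \int gq_t\,d\alpha_t=\int g\,d\alpha_t
    =\int g\,d\alpha+t\Big\{\int g\,d\alpha-g(e)\Big\}.
  \end{equation}
  Moreover $\int q_t\,d\dot\alpha_t=0$, by \eqref{scal} and because
  $\alpha_i-\delta_{v_i}$ has total mass zero. Differentiating
  $\int q_t\,d\alpha_t=1$ therefore yields
  $\int\dot h_t\,d\alpha_t=\int\dot h_tq_t\,d\alpha_t=0$. It follows that
  \[
    \dot\Lambda_t=h_t(e)-\int h_t\,d\alpha.
  \]
  Thus $\dot\Lambda_0=h(e)+\Lambda(S)$ and
  $\ddot\Lambda_0=\dot h_0(e)=:\xi(e)$. By Lemma~\ref{lemm:stab},
  $\xi(e)$ and the third derivative of $\Lambda_t$ are $O_*(1)$.
  Taylor's formula gives
  \[
    (k-1)\Lambda(S-e)=k\Lambda(S)+h(e)+\frac{\xi(e)}{2(k-1)}+O_*(k^{-2}).
  \]
  Since $P_S(e)=k^{1-K}x(e)\exp h(e)$, this reads
  \begin{equation}\label{logw}
    \log w_S(e)=\frac{\xi(e)}{2(k-1)}+O_*(k^{-2}),
  \end{equation}
  and the first assertion follows.

  We now compute $\xi$. Let $\mathcal A$ be the space of additive
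  functions with mean zero under $\alpha$. It has dimension $d=K(k-1)$;
  let $g_1,\ldots,g_d$ be a basis that is orthonormal in $L^2(p)$. We
  have $\dot\alpha_0=s\alpha$, where
  $s(f)=\sum_i(1-k\,1\{v_i\in f\})$. Both $s$ and $\dot h_0$ belong to
  $\mathcal A$. Differentiating \eqref{weak} at $t=0$, we get
  \[
    \int g\,(\dot h_0+s)\,dp=-g(e),\qquad g\in\mathcal A.
  \]
  Hence $\dot h_0+s=-\sum_lg_l(e)g_l$. We evaluate this at $e$, where
  $s(e)=-d$, and find
  \[
    \xi(e)=d-\sum_{l=1}^dg_l(e)^2.
  \]
  Therefore $\int\xi\,dp=0$. A random variable $Y$ with mean zero
  satisfies $0\le\log\E\exp Y\le\|Y\|_\infty^2/2$, so \eqref{logw} gives
  the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ratio} (i)]
  We have $kZ(S)=\sum_ex(e)Z(S-e)$, so the ratio $F=Z/\hat Z$ satisfies
  \[
    F(S)=\sum_ep(e)w_S(e)F(S-e),\qquad F(\emptyset)=1.
  \]
  By Lemma~\ref{lemm:w} and induction on the size,
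  $\log F(S)=O_*(\sum_{k\ge1}k^{-2})=O_*(1)$.
\end{proof}

\begin{corollary}\label{coro:conc}
  If $S$ has size $k$ and $\|\varphi\|_\infty\le1$, then
  $X:=(\varphi[\sigma]-k\int\varphi\,dp)/\sqrt k$ satisfies
  $\E_SX^4=O_*(1)$. In particular, $\Var(\varphi[\sigma])=O_*(k)$.
\end{corollary}

\begin{proof}
  For $|t|\le1$, the weights $x\exp(t\varphi)$ vary by a factor of at
  most $\kappa^4$. Let $\Lambda_t,h_t,p_t$ refer to these weights.
  Differentiating the total mass of $p_t$ gives
  $\int(\varphi+\dot h_t)\,dp_t=0$. Hence
  $\dot\Lambda_t=\int\varphi\,dp_t$, and
  $\ddot\Lambda_t=\int\varphi(\varphi+\dot h_t)\,dp_t=O_*(1)$. Applying
  Theorem~\ref{theo:ratio} (i) to $x$ and to $x\exp(t\varphi)$, we obtain
  \[
    \log\E_S\exp(t\varphi[\sigma])=k(\Lambda_t-\Lambda_0)+O_*(1)
    =kt\int\varphi\,dp+O_*(1+kt^2).
  \]
  The choices $t=\pm k^{-1/2}$ give
  $\pi_S(|X|>y)\le2\exp(\kappa^C-y)$ for $y>0$, which suffices.
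\end{proof}

\subsection{The UMVUE and the MLE}

We transfer Corollary~\ref{coro:conc} from sums over all edges to a
single edge by a switching argument. For $v\in V_i$, let $f^v$ be the
edge $f$ with its $i$-th coordinate replaced with $v$.

\begin{lemma}\label{lemm:swap}
  Let $S$ and $S'$ be instances of size $k$ on the same vertices, whose
  weights $x$ and $x'$ agree except on the edges through a vertex $v$.
  Then, for every $\varphi$,
  \begin{align}
    \E_{S'}\varphi[\sigma]&=\E_S\varphi[\sigma]+O_*(\|\varphi\|_\infty),
    \label{swap1}\\
    \log\frac{Z(S')}{Z(S)}
    &=\log\frac{\E_S\sum_{f\in\sigma}x'(f^v)/x(f)}
               {\E_S\sum_{f\in\sigma}x(f^v)/x(f)}+O_*(1/k).
    \label{swap2}
  \end{align}
\end{lemma}

\begin{proof}
  Let $v\in V_i$. For a function $\psi$ on the edges through $v$ with
  values in $[1,\kappa]$, let $Z^\psi$ and $\E^\psi$ refer to the
  instance in which these edges have the weights $\psi$ and the others
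  have the weights $x$. Let $y$ denote the weights in the case $\psi=1$.

  Let $e_v(\sigma)$ be the edge of $\sigma$ through $v$. For
  $f\in\sigma$, exchange the $i$-th coordinates of $f$ and $e_v(\sigma)$,
  and call the resulting perfect matching $\sigma^f$. Then
  $e_v(\sigma^f)=f^v$. Let $\bar f$ be the edge of $\sigma^f$ through
  the $i$-th vertex of $f$. The map $(\sigma,f)\mapsto(\sigma^f,\bar f)$
  is an involution, and it preserves $y(\sigma)/y(f)$. Put
  \[
    U(\sigma)=\frac1k\sum_{f\in\sigma}\frac1{y(f)},\qquad
    \Psi(\sigma)=\frac1k\sum_{f\in\sigma}\frac{\psi(f^v)}{y(f)}.
  \]
  Both take values in $[1/\kappa,\kappa]$. The involution shows that,
  for every function $H$,
  \begin{equation}\label{invol}
    Z^\psi\,\E^\psi(HU)
    =Z^1\,\E^1\Big\{\frac1k\sum_{f\in\sigma}
      H(\sigma^f)\frac{\psi(f^v)}{y(f)}\Big\}.
  \end{equation}
  With $H=1$, this is
  \begin{equation}\label{H1}
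    Z^\psi\,\E^\psi U=Z^1\,\E^1\Psi.
  \end{equation}
  Next let $H=\varphi[\sigma]/k$ with $\|\varphi\|_\infty\le1$. Then
  $|H(\sigma^f)-H(\sigma)|\le4/k$. By Corollary~\ref{coro:conc}, the
  variances of $H$, $U$ and $\Psi$ are $O_*(1/k)$ in both instances, and
  hence so are their covariances. Thus \eqref{invol} becomes
  \[
    Z^\psi\{\E^\psi H\,\E^\psi U+O_*(1/k)\}
    =Z^1\{\E^1H\,\E^1\Psi+O_*(1/k)\}.
  \]
  Dividing by \eqref{H1}, we get $\E^\psi H=\E^1H+O_*(1/k)$. Taking for
  $\psi$ the restrictions of $x$ and of $x'$ proves \eqref{swap1}.

  The weights $x$ and $y$ differ on at most one edge of $\sigma$. By
  \eqref{swap1},
  \[
    \E^\psi U=\E^1U+O_*(1/k),\qquad
    \E^1\Psi=\frac1k\,\E_S\sum_{f\in\sigma}\frac{\psi(f^v)}{x(f)}+O_*(1/k).
  \]
  Substituting these into \eqref{H1} for the two choices of $\psi$, and
  taking the ratio, proves \eqref{swap2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ratio} (ii)]
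  Let $S$ have size $k\ge2$; the case $k=1$ is trivial. For any two
  edges $e,e'$, we can pass from $S-e$ to $S-e'$ by at most $K$
  replacements of one vertex with another. By \eqref{swap1}, each
  replacement changes the expectation of $\varphi[\sigma]$ by
  $O_*(\|\varphi\|_\infty)$; renaming the vertex affects only one term
  of $\varphi[\sigma]$. Given that $\sigma$ contains $e$, the rest of
  $\sigma$ follows $\pi_{S-e}$. Averaging over the edges through a fixed
  vertex, we conclude that
  \begin{equation}\label{pin}
    \E_{S-e}\varphi[\sigma]=\E_S\varphi[\sigma]+O_*(\|\varphi\|_\infty)
    \quad\text{for every edge }e.
  \end{equation}

  For each vertex $v$, put
  $c(v):=\E_S\sum_{f\in\sigma}x(f^v)/x(f)\in[k/\kappa,k\kappa]$.
  Suppose that $e$ and $e'$ differ in just one coordinate, in which they
  equal $v$ and $v'$. Then $S-e$ is obtained from $S-e'$ by giving $v$
  the weights of $v'$. By \eqref{swap2} and \eqref{pin},
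  \[
    \log\frac{Z(S-e)}{Z(S-e')}=\log\frac{c(v')}{c(v)}+O_*(1/k).
  \]
  Changing one coordinate at a time, we see that
  $\log\{Z(S-e)\prod_{v\in e}c(v)\}$ is constant in $e$ up to
  $O_*(1/k)$. In other words,
  \[
    M_S(e)=\text{const}\cdot x(e)\exp\{\epsilon(e)\}
    \prod_{v\in e}c(v)^{-1},\qquad\|\epsilon\|_\infty=O_*(1/k).
  \]
  The array $M_S$ sums to one at every vertex, so it is the MLE for the
  weights $x\exp(\epsilon)$. By \eqref{crude} and the bounds on $c$, the
  weights $x\exp(t\epsilon)$, $0\le t\le1$, vary by a factor of at most
  a fixed power of $\kappa$. Lemma~\ref{lemm:stab} (ii) along this path
  gives $\log(M_S/P_S)=O_*(1/k)$. Both $M_S/P_S$ and its reciprocal are
  $O_*(1)$, by \eqref{crude} and Lemma~\ref{lemm:stab} (i). Therefore
  \begin{equation}\label{MP}
    M_S/P_S=1+O_*(1/k),\qquad P_S/M_S=1+O_*(1/k),
  \end{equation}
  and \eqref{lift} completes the proof.
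\end{proof}

\begin{corollary}\label{coro:pair}
  Let $S$ have size $k$. For disjoint edges $e$ and $f$,
  \begin{equation}\label{pair}
    \log\frac{M_{S-e}(f)}{M_S(f)}=O_*(1/k).
  \end{equation}
  Moreover, there is $\eta=O_*(1)$, $\eta\ge1$, such that
  $\Var(\varphi[\sigma])\le\eta\sum_eM_S(e)\varphi(e)^2$ for every
  instance $S$ and every $\varphi$.
\end{corollary}

\begin{proof}
  The estimate \eqref{pair} follows from \eqref{Pstep} and the bound on
  $\log(M/P)$ for $S$ and $S-e$. By \eqref{crude}, it also gives
  $M_{S-e}(f)/M_S(f)=1+O_*(1/k)$. Let $\Gamma_{ef}$ be the covariance of
  the indicators of $e\in\sigma$ and $f\in\sigma$. It is at most
  $M_S(e)$ if $f=e$. It equals $-M_S(e)M_S(f)$ if $f\ne e$ meets $e$,
  and it is $O_*(M_S(e)M_S(f)/k)$ otherwise. The values $M_S(f)$ sum to
  at most $K$ over the edges that meet $e$, and to $k$ over all edges.
  Hence $\sum_f|\Gamma_{ef}|=O_*(M_S(e))$. Now use
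  $2|\varphi(e)\varphi(f)|\le\varphi(e)^2+\varphi(f)^2$.
\end{proof}

\subsection{The error of the approximate algorithm}

Let $S$ have size $n$. In this subsection, $\E$ refers to the
{\it exact} algorithm. It starts from $S_n=S$ and, for $k=n,\ldots,1$,
draws an edge $e_k$ with probability $M_{S_k}(e_k)/k$ and puts
$S_{k-1}=S_k-e_k$. The product of these probabilities is
$\pi_S(\sigma)/n!$, where $\sigma=\{e_1,\ldots,e_n\}$. Thus $\sigma$
follows $\pi_S$, and its edges are labeled in a uniformly random order.

The first lemma says that the output carries little information on the
last $k$ draws. For independent random variables, it holds with the
factor $k/n$ by Hoeffding's bound on the variance of a $U$-statistic
\cite{Hoe48}. The proof is the local-to-global argument used with
spectral independence \cite{AL20,ALO20}.

\begin{lemma}\label{lemm:hide}
  If $G$ is a function of $(e_1,\ldots,e_k)$ with $\E G=0$, then
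  \[
    \|\E(G|\sigma)\|_2^2\le\frac{2\eta k}{n}\|G\|_2^2.
  \]
\end{lemma}

\begin{proof}
  We may assume $k\le n/2$. Put $F=\E(G|\sigma)$ and
  $F_l=\E(F|e_1,\ldots,e_l)$, so that $F_0=0$. Fix $l<k$, and let $\E'$
  and $\Var'$ be conditional on $e_1,\ldots,e_l$. The remaining edges
  form a matching $\sigma'$ with law $\pi_{S'}$, where
  $S'=S-e_1-\cdots-e_l$, and $e_{l+1}$ is a uniformly chosen edge of
  $\sigma'$. Write $F_{l+1}-F_l=\varphi(e_{l+1})$. By the
  Cauchy--Schwarz inequality and Corollary~\ref{coro:pair} for $S'$,
  \[
    \E'\varphi(e_{l+1})^2
    =\E'\Big\{(F-F_l)\frac{\varphi[\sigma']}{n-l}\Big\}
    \le\Big\{\Var'(F)\cdot\frac{\eta}{n-l}\,
      \E'\varphi(e_{l+1})^2\Big\}^{1/2}.
  \]
  Hence $\E(F_{l+1}-F_l)^2\le(2\eta/n)\|F\|_2^2$. The increments are
  orthogonal, so $\|F_k\|_2^2\le(2\eta k/n)\|F\|_2^2$. Finally,
  $\|F\|_2^2=\E(FG)=\E(F_kG)\le\|F_k\|_2\|G\|_2$.
\end{proof}

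Let $\sigma_k=\{e_1,\ldots,e_k\}$, which is a perfect matching of $S_k$.
For $l<k$, put
\[
  \Delta_k=\frac{P_{S_k}(e_k)}{M_{S_k}(e_k)}-1,\qquad
  L_{l,k}=\prod_{i=l+1}^{k}(1+\Delta_i),\qquad
  R_k=\frac{\rho_{S_k}(\sigma_k)}{\pi_{S_k}(\sigma_k)}.
\]
We have to bound $\|R_n-1\|_2$. The product $L_{l,k}$ can be read in two
ways, and we need both. It is a function of the last draws
$e_1,\ldots,e_k$, and it is also a function of the first draws
$e_n,\ldots,e_{l+1}$. Given the latter, $\sigma_l$ follows $\pi_{S_l}$,
and $R_l$ has mean one.

Started from $S_k$, the approximate algorithm gives
$(e_k,\ldots,e_{l+1},\sigma_l)$ the density $L_{l,k}R_l$ with respect to
the exact one. So $R_k$ is the average of $L_{l,k}R_l$ over the orders
of $\sigma_k$, and
\begin{equation}\label{tower}
  \E(R_k|\sigma)=\E(L_{l,k}R_l|\sigma).
\end{equation}
By \eqref{MP}, $|\Delta_k|\le B/k$ with $1\le B=O_*(1)$, and $\Delta_k$
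has mean zero given $e_n,\ldots,e_{k+1}$. Let $k_0=\lceil B^2\rceil$.
For $|y|\le1$ we have $(1+y)^4\le1+4y+11y^2$. Conditioning successively,
we obtain, for $k_0\le l<k$,
\begin{equation}\label{mart}
  \E(L_{l,k}-1)^2\le\prod_{i>l}\Big(1+\frac{B^2}{i^2}\Big)-1
  \le\frac{2B^2}{l},\qquad \E L_{l,k}^4\le\exp(11).
\end{equation}
Treating the last $k_0$ steps in the same way would cost a factor
exponential in a power of $\kappa$. The next lemma avoids this loss by
computing a moment through overlaps, as is usual for planted models.

\begin{lemma}\label{lemm:end}
  There are an absolute constant $c_0$ and an integer $k_1=O_*(1)$,
  $k_1>k_0$, such that $\E R_n^2\le c_0$ for every instance of size
  $n\ge k_1$.
\end{lemma}

\begin{proof}
  Write $L=L_{k_0,n}$, $R=R_{k_0}$ and $r=\E(R|\sigma)$. By
  \eqref{tower} and the Cauchy--Schwarz inequality,
  $R_n^2\le r\,\E(L^2R|\sigma)$. Another application of that inequality
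  gives
  \[
    \E R_n^2\le\E(L^2Rr)\le\{\E(L^4R)\,\E(Rr^2)\}^{1/2}
    =\{\E L^4\,\E r^3\}^{1/2}.
  \]
  In view of \eqref{mart}, it suffices to show that $\E r^3\le64$.

  For a set $J$ of edges, let $M(J)=\pi_S(J\subset\sigma)$ and
  $\bar M(J)=\prod_{e\in J}M_S(e)$. If $J$ is a matching with at most
  $3k_0$ edges and $n\ge6k_0$, we may condition on its edges one by one
  and use \eqref{pair}, which gives
  $\log\{M(J)/\bar M(J)\}=O_*(k_0^2/n)$. We take $k_1$ so large that
  \begin{equation}\label{two}
    \bar M(J)/2\le M(J)\le2\bar M(J)
  \end{equation}
  for these matchings. If $J$ is not a matching, then $M(J)=0$.

  Let $\nu$ be the law of the set $J$ of the last $k_0$ edges, when the
  first $n-k_0$ steps are exact and the others are approximate. Then
  $\nu(J)=R(J)M(J)/\binom n{k_0}$, and
  $r(\sigma)=\sum_{J\subset\sigma}\nu(J)/M(J)$. With $J_1,J_2,J_3$
  independent and distributed as $\nu$, it follows from \eqref{two} that
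  \begin{equation}\label{third}
    \E r^3=\E_\nu\frac{M(J_1\cup J_2\cup J_3)}{M(J_1)M(J_2)M(J_3)}
    \le\E_\nu\frac{16}{\bar M(J_2\cap J_1)\,\bar M(J_3\cap(J_1\cup J_2))}.
  \end{equation}

  Fix a matching $D$ with $d$ edges, $1\le d\le k_0$. It can be
  contained in $J$ only if all its vertices lie in $S_{k_0}$. In that
  case, by \eqref{crude}, the exact algorithm would go on to draw all of
  $D$ with probability at least $(\kappa^{K+1}k_0^{K-1})^{-d}$. On the
  other hand, the exact algorithm has $D\subset\sigma_{k_0}$ with
  probability at most $M(D)(k_0/n)^d$. Together with \eqref{two}, this
  shows that
  \[
    \nu(D\subset J)\le\zeta^{d}\bar M(D),\qquad
    \zeta:=2\kappa^{K+1}k_0^K/n.
  \]
  The same inequality is trivial for all other sets $D$ of edges. Hence,
  for a fixed set $W$ of at most $2k_0$ edges,
  \[
    \E_\nu\frac1{\bar M(J\cap W)}
    \le\sum_{D\subset W}\frac{\nu(D\subset J)}{\bar M(D)}
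    \le(1+\zeta)^{2k_0}\le2,
  \]
  after enlarging $k_1=O_*(1)$. Applying this in \eqref{third} to $J_3$
  and then to $J_2$ gives $\E r^3\le64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  Let $n\ge k_1$, and choose integers $k_1<k_2<\cdots<k_s=n$ with
  $k_{i+1}\le2k_i$ and $s\le2+\log_2n$. By \eqref{tower},
  \begin{equation}\label{tele}
    R_n-1=\E(R_{k_1}-1|\sigma)+\sum_{i=1}^{s-1}\E(G_i|\sigma),\qquad
    G_i:=(L_{k_i,k_{i+1}}-1)R_{k_i}.
  \end{equation}
  Condition on $e_n,\ldots,e_{k_i+1}$, and apply Lemma~\ref{lemm:end} to
  $S_{k_i}$. With \eqref{mart}, this gives $\E G_i=0$ and
  $\E G_i^2\le2c_0B^2/k_i$. Since $G_i$ is a function of
  $e_1,\ldots,e_{k_{i+1}}$, Lemma~\ref{lemm:hide} yields
  \[
    \|\E(G_i|\sigma)\|_2^2
    \le\frac{2\eta k_{i+1}}{n}\cdot\frac{2c_0B^2}{k_i}=O_*(1/n).
  \]
  In the same way, the first term of \eqref{tele} has squared norm at
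  most $2\eta k_1c_0/n=O_*(1/n)$. There are $s$ terms in all, so
  $\|R_n-1\|_2=O_*(\log n/\sqrt n)$. This norm dominates the total
  variation distance. For $2\le n<k_1$ the asserted bound on that
  distance exceeds one once $C$ is large, and for $n=1$ the algorithm is
  exact.
\end{proof}

\begin{remark}
  The proof uses only \eqref{MP} and the fact that the transition
  probabilities are determined by the current margins. Therefore
  Theorem~\ref{theo:main} remains true if Step~2 uses any probabilities,
  determined by $\beta$, that approximate $\hat\mu_j(\beta)/k$ with
  relative error at most $1/k$. In particular, iterative proportional
  scaling may be stopped at this accuracy.
\end{remark}

Algorithm~\ref{algo:1} also estimates the normalization constant. For
permanents, the following estimator is that of \cite{BS99} with the rows
taken in random order.

\begin{proposition}
  Let $W$ be the product of $x_j/\hat\mu_j(\beta)$ over the $n$ steps of
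  Algorithm~\ref{algo:1}. Under the assumptions of
  Theorem~\ref{theo:main}, $W/Z_A(b;x)$ has mean one and second moment
  at most $\exp(\kappa^C)$.
\end{proposition}

\begin{proof}
  By \eqref{umvue}, $W/Z_A(b;x)$ is the product of the ratios
  $\tilde\mu_j(\beta)/\hat\mu_j(\beta)$. Given the past, each ratio has
  mean one and, by Theorem~\ref{theo:ratio} (ii), second moment
  $1+O_*(k^{-2})$.
\end{proof}

\subsection{An exact algorithm without connection matrices}

We now remove the remaining error by rejection, in the manner of
\cite{Hub06,HL08}. We assume exact real arithmetic and count the number
of MLEs computed. For margins $\beta$ with total $k$, put
$p_j=\hat\mu_j(\beta)/k$. For a cell with $p_j>0$, the ratio \eqref{w}
equals
\[
  w_j=\frac{x_j\hat Z_A(\beta-a_j;x)}{\hat\mu_j(\beta)\hat Z_A(\beta;x)},
\]
and it costs one further MLE by \eqref{Zhat}. Let $B_1=\kappa^{C}$ be
the constant of Lemma~\ref{lemm:w}, and put
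\[
  w^*_j=w_j\exp\{-(B_1+1)/k^2\},\qquad
  \lambda=\exp\{-(2B_1+1)/k\},\qquad
  \bar w=\sum_jp_jw^*_j.
\]
That lemma gives
\begin{equation}\label{wstar}
  \lambda\le w^*_j\le1/\lambda,\qquad
  \exp\{-(2B_1+1)/k^2\}\le\bar w\le\exp(-1/k^2).
\end{equation}
We want to pick $j$ with probability $p_jw^*_j$, and to restart with the
remaining probability, without computing $w^*_j$ for all cells. A
{\it toss} picks $j$ with probability $p_j$, and then shows heads with
probability $(w^*_j-\lambda)/(1/\lambda-\lambda)$. Let $\theta$ be the
overall probability of heads. By \eqref{wstar},
\[
  (1+1/\lambda)\theta=\frac{\bar w-\lambda}{1-\lambda}\le1-\epsilon,
  \qquad\epsilon:=\frac{1-\exp(-1/k^2)}{1-\lambda}.
\]
We use the Bernoulli factory of Huber~\cite[Theorem~1]{Hub16}. Given
$c>1$ and $\epsilon>0$, and a coin whose unknown probability of heads
$\theta$ satisfies $c\theta\le1-\epsilon$, it generates an event of
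probability exactly $c\theta$ with at most $9.5\,c/\epsilon$ tosses on
average.

\begin{algorithm}\label{algo:2}~
  \begin{itemize}
  \item[] Input: A number $\kappa$, weights $x$ with interactions
    bounded by $\kappa$, and one-way margins $b$ with total $n$.
  \item[] Output: A table $u$ following \eqref{cond}.
  \end{itemize}
  \begin{itemize}
  \item[] Step 1: Set $\beta=b$ and $u=0$.

    {\bf For} $k=n,n-1,\ldots,1$ {\bf do}
  \item[] ~~ Step 2: With probability $\lambda$, pick $j$ from the
    distribution $(p_j)$ and go to Step~5.
  \item[] ~~ Step 3: Generate an event of probability
    $(1+1/\lambda)\theta$. If it does not occur, restart from Step~1.
  \item[] ~~ Step 4: Make new tosses until one shows heads, and let $j$
    be its cell.
  \item[] ~~ Step 5: Set $\beta\leftarrow\beta-a_j$ and
    $u_j\leftarrow u_j+1$.

    {\bf End for}
  \item[] Step 6: Output $u$.
  \end{itemize}
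\end{algorithm}

\begin{theorem}\label{theo:exact}
  Under the assumptions of Theorem~\ref{theo:main}, the output of
  Algorithm~\ref{algo:2} has exactly the law $\pi_b$. The expected
  number of MLEs that it computes is at most $\exp(\kappa^C)\,n$, where
  $C$ depends only on $K$.
\end{theorem}

\begin{proof}
  Since $(1-\lambda)(1+1/\lambda)=1/\lambda-\lambda$, one pass through
  the loop selects $j$ with probability
  \[
    \lambda p_j+p_j(w^*_j-\lambda)
    =\frac{x_j\hat Z_A(\beta-a_j;x)}{k\,\hat Z_A(\beta;x)}
     \exp\{-(B_1+1)/k^2\}.
  \]
  The product over $k$ telescopes. Thus a run is completed along a given
  sequence of cells with probability $x^u$ times a constant that does
  not depend on the sequence. A table $u$ arises from $n!/u!$ sequences,
  which proves exactness.

  By \eqref{wstar}, a run is completed with probability at least
  $\exp\{-2(2B_1+1)\}$. In one pass, the expected number of tosses in
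  Step~3 is at most
  \[
    (1-\lambda)\frac{9.5(1+1/\lambda)}{\epsilon}
    \le19(1+1/\lambda)k^2(1-\lambda)^2\le19(1+1/\lambda)(2B_1+1)^2.
  \]
  Step~4 is reached with probability at most $(1+1/\lambda)\theta$, and
  then takes $1/\theta$ tosses on average. As
  $1/\lambda\le\exp(2B_1+1)$, the bound follows.
\end{proof}

\section{Examples}\label{sect:exam}

This section shows in which respects Theorem~\ref{theo:main} cannot be
improved.

\subsection{Two-way contingency tables}

\begin{proposition}\label{prop:sharp}
  Consider the $2\times2$ table with $x_{11}=x_{22}=2$,
  $x_{12}=x_{21}=1$, and all marginal counts equal to $n/2$. There is
  $c>0$ such that $\|\rho_b-\pi_b\|_{\rm TV}\ge c\log n/\sqrt n$ for all
  large even $n$.
\end{proposition}

\begin{proof}
  Label the cells by $y=(y_1,y_2)\in\{\pm1\}^2$, and let
  $T=u_{11}+u_{22}-u_{12}-u_{21}$ be the sum of $y_1y_2$ over all
  counts. When $k$ counts remain, the margins determine the mean
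  $z_k\in[-1,1]^2$ of their labels, and $z_n=0$. At $z_k=(s,t)$, the
  fitted probabilities are $(1+sy_1+ty_2+gy_1y_2)/4$. Setting their odds
  ratio equal to four, we find
  \[
    g=g(s,t)=\frac{5-\sqrt{16-3(s+t)^2+12(s-t)^2}}{3}.
  \]
  This function is smooth on the closed square, and its Taylor
  polynomial of degree two at the origin is $1/3+(s+t)^2/8-(s-t)^2/2$.

  If Algorithm~\ref{algo:1} draws $y$, then
  $z_{k-1}=z_k-(y-z_k)/(k-1)$. Since $y$ has conditional mean $z_k$,
  this is a martingale, and $\E|z_k|^2=O(1/k)$. Let $Q_k$ be $kg(z_k)$
  plus the sum of $y_1y_2$ over the counts already drawn. Then $Q_n=n/3$
  and $Q_1=T$. For $k\ge2$, the conditional mean of $Q_{k-1}-Q_k$ is
  \[
    (k-1)\,\E\{g(z_{k-1})-g(z_k)|z_k\}=\frac{H(z_k)}{k-1}+O(k^{-2}),
  \]
  where $H(z)$ is the fitted mean of
  $\frac12(y-z)^\top\nabla^2g(z)(y-z)$. The function $H$ is smooth. At
  $z=0$ the fitted means of $(y_1+y_2)^2$ and $(y_1-y_2)^2$ are $8/3$
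  and $4/3$, so $H(0)=-1/3$. Hence $\E H(z_k)=-1/3+O(k^{-1/2})$, and
  summation over $k$ shows that $T$ has mean $n/3-(\log n)/3+O(1)$ under
  $\rho_b$. Under $\pi_b$ its mean is $n/3+O(1)$, by
  Theorem~\ref{theo:ratio} (ii).

  Put $X=(T-n/3)/\sqrt n$ and $R=\rho_b/\pi_b$, and take norms under
  $\pi_b$. Splitting according to whether $|X|\le a$, we get, for large
  $n$ and every $a>0$,
  \[
    \frac{\log n}{4\sqrt n}\le\|(R-1)X\|_1
    \le a\|R-1\|_1+\frac1a\|R-1\|_2\|X^2\|_2.
  \]
  By Theorem~\ref{theo:main} and Corollary~\ref{coro:conc}, the last
  term is at most $\log n/(8\sqrt n)$ if $a$ is a large constant.
\end{proof}

\begin{proposition}\label{prop:fail}
  For even $n$, there are weights on the $n\times n$ table with
  interactions bounded by $2n^3$ such that, with all marginal counts
  equal to one, $\|\rho_b-\pi_b\|_{\rm TV}\to1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
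  Place $n/2$ copies of the weights of Proposition~\ref{prop:sharp} as
  diagonal blocks, and give all other cells the weight $n^{-3}$. The
  permutations inside the blocks have total weight $5^{n/2}$. Those with
  $d$ counts outside have total weight at most $(n^2\cdot n^{-3})^d5^{n/2}$.
  Thus, up to an error $O(1/n)$ in total variation, $\pi_b$ fills the
  blocks independently, and each is filled along its diagonal with
  probability $4/5$.

  As long as Algorithm~\ref{algo:1} stays inside the blocks, we may pair
  the remaining row and column of each half-filled block. The remaining
  weight matrix is then symmetric with diagonal entries at least one. By
  uniqueness, its MLE $P$ is symmetric. For a cell $(i,l)$ outside the
  blocks, $P_{il}^2\le P_{il}P_{li}/(P_{ii}P_{ll})\le n^{-6}$. So the
  algorithm leaves the blocks with total probability at most $1/n$. In
  an untouched block, symmetry forces $P$ to be proportional to the
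  weights. Up to an error $1/n$, the blocks are therefore filled
  independently, each along its diagonal with probability $2/3$. The law
  of large numbers separates the two distributions.
\end{proof}

\subsection{Three-way contingency tables}

For $K=3$, Theorem~\ref{theo:main} gives vanishing error when
$\kappa\le n^{c}$ with a small constant $c>0$. Apart from the value of
the exponent, no efficient algorithm can be expected to do better.

\begin{proposition}
  There is an integer $c'$ such that, unless ${\rm NP}={\rm RP}$, no
  randomized polynomial time algorithm samples within total variation
  distance $1/2$ of $\pi_b$ for all $n\times n\times n$ tables with
  marginal counts one and weights in $\{1,n^{c'}\}$.
\end{proposition}

\begin{proof}
  By Petrank~\cite{Pet94}, there is $\epsilon>0$ for which it is NP-hard
  to distinguish families of triples in $[n]^3$ that contain a perfect
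  matching from those whose matchings have at most $(1-\epsilon)n$
  triples. Let $c'=\lceil3/\epsilon\rceil$. Give the triples of the
  family the weight $\kappa=n^{c'}$ and the others the weight one. In
  the first case $Z_A(b;x)\ge\kappa^n$, whereas the tables that use at
  most $(1-\epsilon)n$ triples of the family have total weight at most
  $(n!)^2\kappa^{(1-\epsilon)n}\le n^{-n}\kappa^n$. The sampler then
  finds more than $(1-\epsilon)n$ disjoint triples of the family with
  probability at least $1/2-n^{-n}$. In the second case it never does.
\end{proof}

\section{Discussion}\label{sect:disc}

For models with one-way margins and bounded interactions, replacing the
UMVUE with the MLE is justified in total variation, whatever the size
and the sparsity of the table. Two facts are responsible. The error of a
single transition is governed by the total number of remaining counts,
and not by the number of counts per parameter. The late transitions,
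whose errors are large, are hidden among the $n$ counts of the output.
Each halving of the remaining counts then contributes an error of order
$n^{-1/2}$, which explains the logarithm in Theorem~\ref{theo:main}.

The exponents produced by the proofs are large, and we have not tried to
reduce them. The theorems describe how the error scales and are not
meant as numerical bounds for small tables. In particular, the cost of
Algorithm~\ref{algo:2} is linear in $n$, but our bound on it grows
exponentially in a power of $\kappa$. For two-way tables,
Theorem~\ref{theo:main} and Proposition~\ref{prop:fail} show that
Algorithm~\ref{algo:1} ceases to be asymptotically exact when $\kappa$
reaches some power of $n$; the critical exponent is open.

We have not treated structural zeros, or models with overlapping margins
such as the no-three-way interaction model. The cancellation in
Lemma~\ref{lemm:w} comes from a count of dimensions, and it may extend
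to such models. The uniform bounds of Lemma~\ref{lemm:stab} and the
switchings of Lemma~\ref{lemm:swap} would have to be replaced.

\end{document}
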